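\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Up}{\Upsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\bigskip\noindent\textsc{Proof of #1.}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\title{Identification and robust estimation in functional quadratic regression with one measurement per curve}
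\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression methods for sparsely observed functional covariates learn the covariance operator from pairs of measurements on the same trajectory. We ask what can be done when each trajectory is measured only once, with error, at a random time. For Gaussian or elliptical covariates, the functional linear model is then not identifiable. We show that the quadratic model is: under a nondegeneracy condition, the data determine the whole covariance operator, the slope and the quadratic operator. We describe exactly which nondegenerate models share the same distribution, for Gaussian processes and for infinite--dimensional elliptical ones. No moments are required, and the covariance need only be continuous. For finite--dimensional Gaussian processes of smoothness $s$, a minimum distance estimator attains the rate $n^{-s/(2s+1)}$, even if $\sqrt n$ observations are replaced arbitrarily, and no fixed number of measurements per curve gives a better rate. For infinite--dimensional Gaussian processes with approximation order $r$ and $m$ replaced observations, the minimax rate is $(\log\log N/\log N)^{r}$, where $N=\min(n,n^2/m^2)$.
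\end{abstract}

\section{Introduction}

Functional covariates are often available only through a few noisy measurements per subject. Principal component analysis for such data was developed by Yao et al.\ (2005), and its theory by Hall et al.\ (2006) and Zhou et al.\ (2022), among others. For the functional linear model with discretely observed predictors, minimax rates were recently obtained by Yan and Yao (2026). In this literature, information on the covariance operator comes from pairs of measurements taken on the same curve. The pairs may be close together, since Descary and Panaretos (2019) and Delaigle et al.\ (2021) recover a covariance from a band around its diagonal. They need a band of positive width, as well as analyticity or a related structural condition.

The functional quadratic model of Yao and M\"uller (2010) adds a term $\ip{X}{\Up_0X}$ to the linear predictor. These authors also treated sparse Gaussian trajectories, while Chakraborty and Panaretos (2017) allowed functional measurement errors. Boente and Parada (2022) introduced robust estimators for this model, in a framework with symmetric errors that need not have moments and with elliptical processes as the leading example. They remark that their procedure can be applied to sparse trajectories by estimating the scatter operator as in Boente and Salibi\'an-Barrera (2021), which again uses pairs.

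This remark raises the question of how sparse the trajectories may be. The quadratic term is made of the products $X(t)X(t')$, so one expects that at least two measurements per curve are needed. With Gaussian or elliptical covariates, one measurement is not enough even for the linear model.

We show that one measurement is enough for the quadratic model, and that the quadratic term is the reason. It links the marginal of $X$ at each time with the response in a way that reveals the covariance between different times. We characterize the models that cannot be distinguished, first for Gaussian processes and then for infinite--dimensional elliptical processes with arbitrarily heavy tails. In the Gaussian case we also construct estimators that resist vertical and high--leverage outliers, and we obtain minimax rates. Having a single measurement costs nothing in the rate for finite--dimensional processes, whereas it leads to logarithmic rates for infinite--dimensional ones.

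We have not found this design studied for the quadratic model, but several of our ideas have precedents. Schennach and Hu (2013) showed that nonlinearity identifies scalar errors--in--variables models. Cudeck (2000) used a factor model to estimate covariances between variables that are never observed together. We remove a symmetric error through the phase of a characteristic function, as in Delaigle and Hall (2016). Our stability bounds use annihilating polynomials in the manner of Prony's method, see Wu and Yang (2020) for their use in mixtures. The robustness of minimum distance procedures is classical (Donoho and Liu, 1988).

Section \ref{sec:model} presents the model and the estimators. Identifiability is the subject of Section \ref{sec:ident} and rates of convergence that of Section \ref{sec:rates}. Section \ref{sec:final} discusses the scope of the results. All proofs are in the Appendix.

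\section{Model and estimators}\label{sec:model}

We observe independent copies $(y_i,T_i,W_i)$, $1\le i\le n$, of $(y,T,W)$, where
\begin{equation}\label{eq:model}
y=\alpha_0+\ip{\beta_0}{X-\mu}+\ip{X-\mu}{\Up_0(X-\mu)}+\epsilon,\qquad W=X(T)+\eta .
\end{equation}
The process $X$, the time $T\in[0,1]$ and the errors $\epsilon$ and $\eta$ are independent. The inner product and norm are those of $L^2(0,1)$. The operator $\Up_0$ is self--adjoint with finite Hilbert--Schmidt norm $\|\Up_0\|_\cF$, and $(f\otimes g)x=\ip{g}{x}f$.

The covariate has the form $X=\mu+SG$, where $\mu$ is continuous, $G$ is a centered Gaussian process with continuous covariance kernel $\gamma$ and covariance operator $\Gamma\neq0$, and $S>0$ is a random variable independent of $G$. The model is called \emph{Gaussian} if $S=1$. Elliptical processes whose scatter operator has infinite rank are exactly the scale mixtures of Gaussian processes of infinite rank (Boente et al., 2014).

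Only the projections of $\beta_0$ and $\Up_0$ on $\cH=\ker(\Gamma)^\perp$ enter \eqref{eq:model}. Following Boente and Parada (2022), we identify the parameters with these projections. Our target is $\vt_0=(\Gamma,\beta_0,\Up_0)$.

\subsection{A basis adapted to the quadratic operator}

The operator $\Theta=\Gamma^{1/2}\Up_0\Gamma^{1/2}$ is self--adjoint and of trace class. Let $\{e_k\}$ be an orthonormal basis of $\cH$ with $\Theta e_k=\theta_ke_k$, and put $\psi_k=\Gamma^{1/2}e_k$. Then
\begin{equation}\label{eq:canon}
\Gamma=\sum_k\psi_k\otimes\psi_k,\qquad \ip{\psi_j}{\Up_0\psi_k}=\theta_k\mathbf 1_{j=k},\qquad b_k:=\ip{\beta_0}{\psi_k}.
\end{equation}
We choose the basis so that $b_k\ge0$ and at most one $b_k$ is positive within each eigenspace. We call $(\theta_k,b_k,\psi_k)_k$ a \emph{canonical system}. The index $k$ is \emph{active} if $b_k>0$ and \emph{silent} otherwise.

The $\psi_k$ span a dense subspace of $\cH$, so a canonical system determines $\vt_0$. They form an orthonormal basis of the reproducing kernel space of $\gamma$. Hence they are continuous, $\gamma(t,t')=\sum_k\psi_k(t)\psi_k(t')$, and there are independent standard normal variables $Z_k$ with
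\[
G(t)=\sum_kZ_k\psi_k(t),\qquad y=\alpha_0+\sum_k\left(Sb_kZ_k+S^2\theta_kZ_k^2\right)+\epsilon .
\]
Suppose that no $\theta_k$ vanishes. The functions $f_k=\Up_0\psi_k/\theta_k$, which are the principal Hessian directions of Li (1992), satisfy $\ip{f_j}{\psi_k}=\mathbf 1_{j=k}$ and $\psi_k=\Gamma f_k$. Moreover, any family satisfying \eqref{eq:canon} with nonzero $\theta_k$ comes from an eigenbasis of $\Theta$, by the polar decomposition of the injective map $c\mapsto\sum c_k\psi_k$.

Let $\Phi_t(u,v)=\E(\ee^{\ii uy+\ii vW}\mid T=t)$, and let $\varphi_\epsilon$ and $\varphi_\eta$ be the characteristic functions of the errors. Since $\E\exp(\ii aZ_k^2+\ii cZ_k)=(1-2\ii a)^{-1/2}\exp\{-c^2/(2-4\ii a)\}$, we have
\begin{align}
\Phi_t(u,v)&=\ee^{\ii u\alpha_0+\ii v\mu(t)}\varphi_\epsilon(u)\varphi_\eta(v)\,\E\exp\Lambda_t(u,v,S^2),\label{eq:Phi}\\
\Lambda_t(u,v,V)&=-\frac12\sum_k\log(1-2\ii uV\theta_k)-\frac V2\sum_k\frac{\{ub_k+v\psi_k(t)\}^2}{1-2\ii uV\theta_k}.\label{eq:Lambda}
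\end{align}
In a Gaussian model this gives
\begin{equation}\label{eq:factor}
\Phi_t(u,v)=\Phi_t(u,0)\,\Phi_t(0,v)\,R^{\vt_0}_t(u,v),\qquad R^{\vt_0}_t(u,v)=\exp\{-uvM_t(u)-\ii uv^2D_t(u)\},
\end{equation}
where
\[
M_t(u)=\sum_k\frac{b_k\psi_k(t)}{1-2\ii u\theta_k},\qquad D_t(u)=\sum_k\frac{\theta_k\psi_k^2(t)}{1-2\ii u\theta_k}.
\]

\subsection{The estimators of $\Gamma$, $\beta_0$ and $\Up_0$}\label{sec:est}

The factor $R^{\vt_0}$ does not involve $\alpha_0$, $\mu$ or the error distributions, so we estimate $\vt_0$ by fitting \eqref{eq:factor}. Suppose that $T$ is uniform. Let $\{B_l\}$ be an orthonormal basis of the piecewise polynomials of degree at most $\lfloor s\rfloor$ on $J$ equal subintervals of $[0,1]$, and define
\[
\widetilde\Phi_t(u,v)=\frac1n\sum_{i=1}^n\ee^{\ii uy_i+\ii vW_i}\sum_lB_l(T_i)B_l(t),\qquad \widehat\Phi=\frac{\widetilde\Phi}{\max(1,|\widetilde\Phi|)}.
\]
Given $h>0$ and a set $\cC$ of candidates, $\widehat\vt\in\cC$ minimizes, up to $1/n$,
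\begin{equation}\label{eq:crit}
\Delta_n(\vt)=\left\{\int_0^1\!\int_{[-h,h]^2}\left|\widehat\Phi_t(u,v)-\widehat\Phi_t(u,0)\widehat\Phi_t(0,v)R_t^\vt(u,v)\right|^2du\,dv\,dt\right\}^{1/2}.
\end{equation}
For measurability, we select it from a countable subset of $\cC$ whose functions $R^\vt$ are $L^2$--dense among those of $\cC$. The choice of $s$, $J$, $h$ and $\cC$ is given in Section \ref{sec:rates}. Each observation enters only through bounded functions, which is the source of robustness.

\subsection{Additional remarks}

\paragraph{The linear model.} Let $\Up_0=0$ and $G(t)=Z_1+Z_2\cos(at)+Z_3\sin(at)$ with $a>0$. Choose $\beta_0\in\cH$ so that $\ip{\beta_0}{G}=Z_1$. Whatever the law of $S$, the law of $(y,T,W)$ does not depend on $a$. However, $\gamma(t,t')=1+\cos\{a(t-t')\}$, and $\beta_0\equiv1$ for $a=2\pi$ but not for $a=\pi$. Thus neither $\Gamma$ nor $\beta_0$ is identifiable, even with rank three and analytic trajectories.

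\paragraph{Why the quadratic term helps.} Consider a Gaussian model whose errors have all moments. By \eqref{eq:factor}, the joint cumulant of $W$ and $l+1$ copies of $y$, given $T=t$, is
\[
2^l(l+1)!\,\{(\Gamma\Up_0)^l\,\Gamma\beta_0\}(t).
\]
In the linear model only $\Gamma\beta_0$ survives. In the quadratic model these functions of one variable can span the whole space in which $X$ varies.

\section{Identifiability}\label{sec:ident}

The law of $T$ is fixed throughout this section. We use the following assumptions.
\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{C1} The support of $T$ is $[0,1]$.
\item\label{C2} The errors $\epsilon$ and $\eta$ are symmetric about $0$, possibly degenerate.
\item\label{C3} $\theta_j+\theta_k\ne0$ for all $j$ and $k$. In particular, no $\theta_k$ is zero.
\item\label{C4} Every index is active, that is, the $\theta_k$ are distinct and all $b_k$ are positive.
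\end{enumerate}

\begin{remark}\rm
Assumption \ref{C3} holds whenever $\Up_0$ is definite on $\cH$. Some such condition is needed, because a Gaussian random constant that is added to $X$ and does not affect $y$ cannot be told from measurement error. Assumption \ref{C4} says that the vectors $\Theta^l\Gamma^{1/2}\beta_0$, $l\ge0$, span a dense subspace of $\cH$, which is Kalman's controllability condition. For a given $\Gamma$ of finite rank, \ref{C3} and \ref{C4} hold for almost every $(\beta_0,\Up_0)$.

For instance, the quadratic version of Model 2 in Boente and Parada (2022) has, in the eigenbasis of $\Gamma$, $\Theta=\left(\begin{smallmatrix}4&1\\1&1\end{smallmatrix}\right)$ and $\Gamma^{1/2}\beta_0=(2,1)$. The matrix is positive definite and maps $(2,1)$ to $(9,3)$, so both assumptions hold. Their Model 1, where $\Up_0$ has rank at most one, violates \ref{C3}.
\end{remark}

Primes will refer to a second model. Two canonical systems are \emph{equivalent} if, after relabelling,
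\begin{enumerate}[label=(\roman*),nosep]
\item $\theta_k=\theta_k'$ and $b_k=b_k'$ for every $k$;
\item $\psi_k=\psi_k'$ for every active $k$;
\item $\sum_{k:\theta_k=\theta}\psi_k^2=\sum_{k:\theta_k=\theta}(\psi_k')^2$ for every $\theta$.
\end{enumerate}

\subsection{Identifiability for Gaussian processes}

In the first result, both error distributions are unknown.

\begin{theorem}\label{thm:gauss}
Two Gaussian models satisfying \ref{C1} to \ref{C3} give the same law of $(y,T,W)$ if and only if they have the same $\alpha_0$, the same $\mu$, the same laws of $\epsilon$ and $\eta$, and equivalent canonical systems.
\end{theorem}

\begin{corollary}\label{cor}
Within the class of Gaussian models satisfying \ref{C1} to \ref{C3}, of finite or infinite rank, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If the true model satisfies \ref{C4}, the law of $(y,T,W)$ determines $\Gamma$, $\beta_0$ and $\Up_0$.
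\item If two silent indices share an eigenvalue, this law does not determine $\Gamma$.
\item In the subclass where $\gamma$ is real analytic on $[0,1]^2$, this law determines $\vt_0$ if and only if no two silent indices share an eigenvalue.
\end{enumerate}
\end{corollary}

In (a), the competing models are not required to satisfy \ref{C4} or to have the same rank.

\subsection{Identifiability for infinite--dimensional elliptical processes}

When $S$ is random, the factorization \eqref{eq:factor} fails, and the cumulants above need not exist. The conclusion nevertheless survives, with no assumption on the unknown law of $S$. Thus Student and Cauchy processes are covered. We now take the law of the measurement error as known, which includes the case $\eta=0$.

\begin{theorem}\label{thm:ell}
Consider two models satisfying \ref{C1} to \ref{C3}, with operators $\Gamma$ and $\Gamma'$ of infinite rank, the same law of $\eta$, and $\beta_0\ne0$. They give the same law of $(y,T,W)$ if and only if, after replacing $(S',G')$ by $(cS',G'/c)$ for some $c>0$, they have the same $\alpha_0$, the same $\mu$, the same laws of $S$ and $\epsilon$, and equivalent canonical systems. In particular, under \ref{C4}, the law of $(y,T,W)$ determines $\beta_0$, $\Up_0$ and the law of the whole process $X$.
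\end{theorem}

Infinite dimensionality is used twice in the proof. It yields an expansion of $\E\exp\Lambda_t$ to all orders in $u$ although $S$ may have no moments, and it rules out a common shift of the $\theta_k$.

\section{Rates of convergence}\label{sec:rates}

In this section the model is Gaussian and $T$ is uniform. Before estimation, at most $m$ of the triplets may be replaced by arbitrary points of $\mathbb R\times[0,1]\times\mathbb R$, chosen with knowledge of the sample and possibly at random. Put $N=\min(n,n^2/m^2)$, with $N=n$ if $m=0$.

Fix $s>0$ and $L\ge2$. Write $s=\ell+s_0$ with $\ell$ an integer and $0<s_0\le1$. The $C^s$--norm of a function is the maximum of the sup--norms of its derivatives of orders $0$ to $\ell$ and the $s_0$--H\"older constant of the last one. We replace \ref{C1} to \ref{C4} by quantitative assumptions, starting with two that are common to both cases.
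\begin{enumerate}[label=\textbf{C\arabic*},start=5]
\item\label{C5} $\PP(|\epsilon|>L)\le1/4$, $\PP(|\eta|>L)\le1/4$, and $\mu$ has $C^s$--norm at most $L$.
\item\label{C6} The quantities $\sup_t\gamma(t,t)$, $\|\beta_0\|$, $\|\Up_0\|_\cF$ and the $C^s$--norm of the $\ell^2$--valued map $t\mapsto(\psi_k(t))_k$ are at most $L$.
\end{enumerate}
The errors need no longer be symmetric. The losses are
\[
d_1(\vt,\vt')=\|\Gamma-\Gamma'\|_\cF,\qquad d_2(\vt,\vt')=\|\beta-\beta'\|,\qquad d_3(\vt,\vt')=\|\Up-\Up'\|_\cF .
\]
For an estimator $\widetilde\vt$, let $\cR_j(\widetilde\vt,\cC)$ be the supremum of $\E\, d_j(\widetilde\vt,\vt_0)$ over $\vt_0\in\cC$, over $\alpha_0$, $\mu$ and the error laws allowed by \ref{C5}, and over all replacement rules. The estimator $\widehat\vt$ is computed over $\cC$ with $J=\lceil N^{1/(2s+1)}\rceil$ and $h=1/(32L^2)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $m$ and may change between occurrences.

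\subsection{Rates for finite--dimensional processes}

Let $\cC_q$ be the set of parameters satisfying \ref{C6} and
\begin{enumerate}[label=\textbf{C\arabic*},start=7]
\item\label{C7} $\Gamma$ has rank at most $q$, and $|\theta_k|$, $b_k$ and $|\theta_j-\theta_k|$, $j\ne k$, are at least $1/L$.
\end{enumerate}

\begin{theorem}\label{thm:fin}
Let $q\ge1$, $s>0$ and let $L$ be large enough. For $j=1,2,3$ and all large $n$,
\[
c\,n^{-s/(2s+1)}\le\inf_{\widetilde\vt}\cR_j(\widetilde\vt,\cC_q)\le\cR_j(\widehat\vt,\cC_q)\le C\,N^{-s/(2s+1)} .
\]
The lower bound still holds, with $c$ depending on $\nu$, if $m=0$ and each curve is measured with independent errors at a fixed number $\nu$ of independent uniform times.
\end{theorem}

Hence, one measurement per curve with up to $\sqrt n$ outliers gives the same minimax rate as any fixed number of measurements with none.

\subsection{Rates for infinite--dimensional processes}

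Let $\pi_p$ be the orthogonal projection on the span of $\psi_1,\dots,\psi_p$. Let $\cC_\infty$ be the set of parameters satisfying \ref{C6} and
\begin{enumerate}[label=\textbf{C\arabic*},start=8]
\item\label{C8} $\Gamma$ has infinite rank, $k|\theta_k|$ is non--increasing, and $\min(|\theta_k|,b_k)\ge k^{-L}/L$.
\item\label{C9} For all $p\ge1$,
\[
\Big\|\sum_{k>p}\psi_k\otimes\psi_k\Big\|_\cF\le Lp^{-r_1},\quad \|\beta_0-\pi_p\beta_0\|\le Lp^{-r_2},\quad \|\Up_0-\pi_p\Up_0\pi_p\|_\cF\le Lp^{-r_3}.
\]
\end{enumerate}
Since $\sum|\theta_k|<\infty$, the monotonicity in \ref{C8} is a spacing condition rather than a demand for fast decay. The operators $\Gamma$ and $\Up_0$ need not commute.

\begin{theorem}\label{thm:inf}
Let $s,r_2,r_3>0$, $r_1>2s+1/2$ and let $L$ be large enough. For $j=1,2,3$ and all large $N$,
\[
c\left(\frac{\log\log N}{\log N}\right)^{r_j}\le\inf_{\widetilde\vt}\cR_j(\widetilde\vt,\cC_\infty)\le\cR_j(\widehat\vt,\cC_\infty)\le C\left(\frac{\log\log N}{\log N}\right)^{r_j}.
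\]
\end{theorem}

The proof recovers about $\log N/\log\log N$ canonical components. The lower bound uses normal errors and operators with $\ker(\Gamma)=\{0\}$, so the slow rate is caused neither by heavy tails nor by the projection on $\cH$.

\section{Final comments}\label{sec:final}

A nondegenerate quadratic term makes a scalar response informative about the dependence between times that are never observed together. This identifies the model from one measurement per curve, for Gaussian and for infinite--dimensional elliptical covariates. For finite--dimensional Gaussian covariates it does so at the univariate nonparametric rate.

The conclusions rest on the form of the model and of the law of $X$. The constants in Theorem \ref{thm:fin} depend on the separation in \ref{C7}, which keeps the model away from the linear one. We have not treated finite--dimensional non--Gaussian processes, rates for random $S$, or the optimal dependence on $m>\sqrt n$ in Theorem \ref{thm:fin}. The criterion \eqref{eq:crit} is not convex, its tuning uses $m$ and the constants of the class, and we have not studied it numerically.

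\section{Appendix}

The function $\Phi_t(u,v)$ is continuous in $t$. Under \ref{C1}, two models therefore give the same law of $(y,T,W)$ if and only if $\Phi_t=\Phi_t'$ for every $t$. By \eqref{eq:Lambda}, equivalent systems have the same $\Lambda_t$. This proves the ``if'' parts of Theorems \ref{thm:gauss} and \ref{thm:ell}.

\begin{lemma}\label{lem:poles}
Consider two canonical systems satisfying \ref{C3}. Suppose that $M_t(u)$, $D_t(u)$ and $u\alpha_0+\operatorname{Im}\Lambda_t(u,0,1)$ agree with their primed versions, for all $t$ and all real $u$ near $0$. Then the systems are equivalent and $\alpha_0=\alpha_0'$.
\end{lemma}

\pf{Lemma \ref{lem:poles}}
The functions $M_t$ and $D_t$ are meromorphic on $\mathbb C$, so the identities for them hold everywhere. For each $\theta\neq0$, their residues at $1/(2\ii\theta)$ determine
\begin{equation}\label{eq:res}
\sum_{k:\theta_k=\theta}b_k\psi_k(t)\qquad\mbox{and}\qquad\sum_{k:\theta_k=\theta}\psi_k^2(t).
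\end{equation}
The second sum is nonzero for some $t$ exactly when $\theta$ is an eigenvalue. So the two sets of eigenvalues coincide.

The derivative of $u\alpha_0+\operatorname{Im}\Lambda_t(u,0,1)$ is
\[
\alpha_0+\sum_k\frac{\theta_k}{1+4u^2\theta_k^2}-\frac{d}{du}\sum_k\frac{b_k^2\theta_ku^3}{1+4u^2\theta_k^2},
\]
which also extends meromorphically to $\mathbb C$. Let $\theta$ be an eigenvalue. By \ref{C3}, only the terms with $\theta_k=\theta$ are singular at $1/(2\ii\theta)$. A derivative has no residue, so the residue there is $\ii/4$ times the multiplicity of $\theta$. The coefficient of the double pole is $\sum_{k:\theta_k=\theta}b_k^2$ times a nonzero function of $\theta$. Since at most one of these $b_k$ is positive, we obtain (i), and \eqref{eq:res} gives (ii) and (iii). The value at $u=0$ then gives $\alpha_0=\alpha_0'$. \qed

\pf{Theorem \ref{thm:gauss}}
Suppose that $\Phi_t=\Phi'_t$. By \ref{C2}, the characteristic functions of the errors are real and positive near $0$. So the arguments of $\Phi_t(0,v)$ and $\Phi_t(u,0)$ near $0$ are $v\mu(t)$ and $u\alpha_0+\operatorname{Im}\Lambda_t(u,0,1)$. By \eqref{eq:factor}, $\Phi_t$ also determines $uvM_t(u)+\ii uv^2D_t(u)$ near the origin, and hence $M_t$ and $D_t$. Thus $\mu=\mu'$ and Lemma \ref{lem:poles} applies. Since $\exp\Lambda_t$ never vanishes, \eqref{eq:Phi} then determines $\varphi_\epsilon$ and $\varphi_\eta$ on the whole line. \qed

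\pf{Corollary \ref{cor}}
Part (a) is immediate from (i) and (ii).

For (b), let $j\neq k$ be silent with $\theta_j=\theta_k$. For real $a$, define real functions by $\psi_j'(t)+\ii\psi_k'(t)=\ee^{\ii at}\{\psi_j(t)+\ii\psi_k(t)\}$, and let $\psi_l'=\psi_l$ for the other indices. The operator $A=I+\sum_{l\in\{j,k\}}(\psi_l'-\psi_l)\otimes f_l$ maps each $\psi_l$ to $\psi_l'$ and is invertible for small $a$. Take $\Gamma'=A\Gamma A^*$, with slope and quadratic operator given by the projections of $(A^{-1})^*\beta_0$ and $(A^{-1})^*\Up_0A^{-1}$. By \eqref{eq:canon}, this model has the canonical system $(\theta_l,b_l,\psi_l')_l$, which is equivalent to the original one. The derivative of $\gamma'(t,t')$ with respect to $a$ at $0$ is
\[
(t-t')\{\psi_j(t)\psi_k(t')-\psi_k(t)\psi_j(t')\}.
\]
It does not vanish identically, because $\psi_j$ and $\psi_k$ are linearly independent. So $\Gamma'\ne\Gamma$ for small $a\ne0$.

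For (c), note that $\psi_k=\Gamma f_k$ is analytic when $\gamma$ is. Hence the construction in (b) stays in the subclass. If no two silent indices share an eigenvalue, (ii) and (iii) give $\psi_k^2=(\psi_k')^2$ for silent $k$, so $\psi_k'=\pm\psi_k$ by analyticity. These signs do not affect $\vt_0$. \qed

\pf{Theorem \ref{thm:ell}}
Suppose that $\Phi_t=\Phi_t'$ for all $t$.

\step{Step 1: the law of $S$.}
For small $v$, $\Phi_t(0,v)/\varphi_\eta(v)=\ee^{\ii v\mu(t)}\E\exp\{-v^2\gamma(t,t)S^2/2\}$. A Laplace transform is determined by its values on an interval. Thus $\mu=\mu'$, and $\gamma(t,t)S^2$ has the same law as $\gamma'(t,t)(S')^2$. Fix $t_0$ with $\gamma(t_0,t_0)>0$ and rescale the second model so that $\gamma'(t_0,t_0)=\gamma(t_0,t_0)$. Then $S$ and $S'$ have the same law, and $\gamma(t,t)=\gamma'(t,t)$ for all $t$. Write $V=S^2$. For $(u,v)$ near the origin,
\begin{equation}\label{eq:ratio}
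\E\exp\Lambda_t(u,v,V)=\varrho(u)\,\E\exp\Lambda_t'(u,v,V),\qquad \varrho(u)=\ee^{\ii u(\alpha_0'-\alpha_0)}\frac{\varphi_{\epsilon'}(u)}{\varphi_\epsilon(u)} .
\end{equation}

\step{Step 2: an expansion that needs no moments.}
Put $z=2\ii u$, $\omega(z,V)=\exp\Lambda_t(u,0,V)$ and
\[
P_t(x)=\sum_k\frac{x\,\psi_k^2(t)}{1-\theta_kx},\qquad Q_t(x)=\sum_k\frac{x\,b_k\psi_k(t)}{1-\theta_kx}.
\]
Then $\exp\Lambda_t=\omega\,H[P_t,Q_t]$, where
\[
H[P,Q](z,V)=\exp\left\{-\frac{v^2}{2z}P(zV)+\frac{\ii v}2Q(zV)\right\}.
\]
Fix $v\ne0$ and $t$ with $w=v^2\gamma(t,t)/2>0$. The Taylor coefficients of $\omega$ in $z$ are polynomials in $V$. Those of $\exp\Lambda_t$, denoted $g_j(V)$, are polynomials times $\ee^{-wV}$. We claim that, for every $l\ge1$,
\begin{equation}\label{eq:expand}
\sup_{V>0}\Big|\exp\Lambda_t(u,v,V)-\sum_{j<l}z^jg_j(V)\Big|=O(|u|^l)\qquad\mbox{as real }u\to0 .
\end{equation}

For complex $z$ with $|z|\le c/(1+V)$, formula \eqref{eq:Lambda} gives $|\Lambda_t+wV|\le C|z|(1+V)^2$. If $c$ is small, $|\exp\Lambda_t|\le C\ee^{-wV/2}$ on this disc. When $V\le|u|^{-1/2}$ and $u$ is small, $2\ii u$ lies in the disc of half the radius. Cauchy's estimates then bound the difference in \eqref{eq:expand} by $C|u|^l(1+V)^l\ee^{-wV/2}\le C|u|^l$.

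When $V>|u|^{-1/2}$, each $g_j(V)$ is $O(|u|^l)$, and it remains to bound
\[
|\exp\Lambda_t|=\prod_k(1+4u^2V^2\theta_k^2)^{-1/4}\,\exp\Big[-\frac V2\sum_k\frac{\{ub_k+v\psi_k(t)\}^2}{1+4u^2V^2\theta_k^2}\Big].
\]
If $V\le|u|^{-3/2}$, one index with $\psi_k(t)\ne0$ bounds the exponential by $\exp(-c|u|^{-1/2})$. If $V>|u|^{-3/2}$, then $u^2V^2>|u|^{-1}$, and the first $4l$ factors of the product give $O(|u|^l)$. Here we used that infinitely many $\theta_k$ are nonzero. This proves \eqref{eq:expand}.

Consequently, both expectations in \eqref{eq:ratio} have asymptotic expansions in powers of $z$, obtained by taking expectations term by term, with positive constant terms. Their quotient $\varrho$ has one too, which we denote $\bar\varrho(z)=1+\cdots$.

\step{Step 3: the models agree up to a change of variable.}
Let $\cA$ be the complex span of the functions $V^j\ee^{-wV}$, $j\ge0$, $w>0$. It is closed under differentiation and under multiplication by polynomials. Let $\tau(x)=P_{t_0}(x)/\gamma(t_0,t_0)=x+O(x^2)$, and define $\tau'$ in the same way from the second model. For a formal series $f=\sum_jz^jf_j(V)$ with $f_j\in\cA$, put
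\[
\cT f=\E\big[\omega(z,V)f\big(z,\tau(zV)/z\big)\big],\qquad \cT'f=\bar\varrho(z)\,\E\big[\omega'(z,V)f\big(z,\tau'(zV)/z\big)\big].
\]
Here each $f_j$ is expanded by Taylor's formula around $V$, and expectations are taken coefficient by coefficient. Thus $\cT f=\sum_{l,j}z^{l+j}\cT_lf_j$, where $\cT_0g=\E g(V)$ and $\cT_lg$ is a finite sum of expectations of fixed polynomials times derivatives of $g$. The function $w\mapsto\cT_l(\ee^{-wV})$ is analytic on $(0,\infty)$, with $j$th derivative $(-1)^j\cT_l(V^j\ee^{-wV})$. Its values on an interval therefore determine $\cT_l$ on $\cA$. The same holds for $\cT_l'$.

Write $P_t\circ\tau^{-1}(x)=\sum_{j\ge0}p_j(t)x^{j+1}$ and $Q_t\circ\tau^{-1}(x)=\sum_{j\ge1}q_j(t)x^j$, and put $q_0=0$. Define $p_j'$ and $q_j'$ likewise. By Step 2 and \eqref{eq:ratio}, for small $v\ne0$ and $\gamma(t,t)>0$,
\begin{equation}\label{eq:formal}
\cT H[P_t\circ\tau^{-1},Q_t\circ\tau^{-1}]=\cT'H[P_t'\circ(\tau')^{-1},Q_t'\circ(\tau')^{-1}]
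\end{equation}
as formal series. We show by induction that $\cT_l=\cT_l'$, $p_l=p_l'$ and $q_l=q_l'$. For $l=0$ this is Step 1. If it holds below $l$, the coefficient of $z^l$ in \eqref{eq:formal} gives
\[
(\cT_l-\cT_l')(\ee^{-wV})-\frac{v^2}2\{p_l(t)-p_l'(t)\}\,\E(V^{l+1}\ee^{-wV})+\frac{\ii v}2\{q_l(t)-q_l'(t)\}\,\E(V^l\ee^{-wV})=0 .
\]
The part that is odd in $v$ gives $q_l=q_l'$. At $t_0$, both $p_l$ and $p_l'$ vanish by the choice of $\tau$ and $\tau'$. Letting $v$ vary gives $\cT_l=\cT_l'$, and then $p_l=p_l'$ at the other values of $t$.

Let $\chi=(\tau')^{-1}\circ\tau$, which is analytic near $0$, has real coefficients and equals $x+O(x^2)$. We have shown that
\begin{equation}\label{eq:chi}
P_t=P_t'\circ\chi,\qquad Q_t=Q_t'\circ\chi
\end{equation}
on a neighbourhood of $0$ that does not depend on $t$. If $\gamma(t,t)=0$, all four functions vanish and \eqref{eq:chi} holds as well.

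\step{Step 4: $\chi$ is the identity.}
Regard $Q(x)$ as a meromorphic function on $\mathbb C$ with values in the complexified $L^2(0,1)$. Since $\beta_0\ne0$, some $b_k$ is positive and $\ip{Q}{f_k}\not\equiv0$. By \eqref{eq:chi}, some $b_j'$ is positive too, and
\[
\ip{Q(x)}{f_j'}=\frac{b_j'\,\chi(x)}{1-\theta_j'\chi(x)} .
\]
Solving for $\chi$ shows that it extends meromorphically to $\mathbb C$. Exchanging the models, its local inverse has a meromorphic extension $\widetilde\chi$. The identity $\widetilde\chi\{\chi(x)\}=x$ extends to the complement of the poles of $\chi$, which is connected, so $\chi$ is injective there. A meromorphic function on $\mathbb C$ that is injective off its poles is a M\"obius map. Hence $\chi(x)=x/(1-\kappa x)$ with $\kappa$ real.

Integrating the first identity of \eqref{eq:chi} in $t$ now gives, near $0$,
\[
\sum_k\frac{\|\psi_k\|^2}{1-\theta_kx}=\sum_k\frac{\|\psi_k'\|^2}{1-(\theta_k'+\kappa)x}.
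\]
Finite measures with compact support are determined by their moments, so the sets $\{\theta_k\}$ and $\{\theta_k'+\kappa\}$ coincide. They are infinite, and their only accumulation points are $0$ and $\kappa$, respectively. Thus $\kappa=0$. It follows that $P_t=P_t'$, $Q_t=Q_t'$ and $\tau=\tau'$, and hence $M_t=M_t'$ and $D_t=D_t'$.

\step{Step 5: conclusion.}
Write $\omega-\bar\varrho\,\omega'=\sum_lz^lc_l(V)$, with polynomials $c_l$. Suppose that $c_l(V)$ is the first coefficient that is not almost surely zero. As $\tau=\tau'$, we have $(\cT_l-\cT_l')g=\E\{c_l(V)g(V)\}$, which is positive for $g=\overline{c_l}\,\ee^{-V}$. This contradicts Step 3.

So there is $V_0>0$ at which all the $c_l$ vanish. This means that $\omega(2\ii u,V_0)/\omega'(2\ii u,V_0)-\varrho(u)=O(|u|^l)$ for every $l$. By \ref{C2}, the argument of $\varrho(u)$ is $u(\alpha_0'-\alpha_0)$ near $0$. Therefore the real analytic function
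\[
u\alpha_0+\operatorname{Im}\Lambda_t(u,0,V_0)-u\alpha_0'-\operatorname{Im}\Lambda_t'(u,0,V_0)
\]
vanishes to all orders at $0$, hence near $0$. Apply Lemma \ref{lem:poles} to the system $(V_0\theta_k,V_0^{1/2}b_k,V_0^{1/2}\psi_k)_k$ and its primed version. We obtain $\alpha_0=\alpha_0'$ and the equivalence of the original systems.

It remains to identify the law of $\epsilon$. For fixed $u$, the function $v\mapsto\E\exp\Lambda_{t_0}(u,v,V)$ is now common to both models. By \eqref{eq:Phi}, $\varphi_\epsilon(u)=\varphi_{\epsilon'}(u)$ unless this function vanishes identically. By continuity, it suffices to show that it cannot vanish identically for all $u$ in an open interval $I$ not containing $0$.

Suppose that it does. Then $F(u)=\E\,\omega(2\ii u,V)$ vanishes on $I$. Since $F(-u)=\overline{F(u)}$, we may assume that $I\subset(0,\infty)$. Let $\lambda=\sum_kb_kZ_k$ and $\xi=\sum_k\theta_kZ_k^2$, so that $F$ is the characteristic function of $S\lambda+S^2\xi$. This function need not be analytic, and we use a second argument $v$ as follows. Fix $u\in I$ and write
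\[
\E\exp\Lambda_t(u,v,V)=\E\big[\omega(2\ii u,V)\exp\{-va_t(V)-v^2\sigma_t(V)/2\}\big],
\]
where $a_t(V)=uVM_t(uV)$ and $\sigma_t(V)=\sum_kV\psi_k^2(t)/(1-2\ii uV\theta_k)$. Lemma \ref{lem:nonzero} below shows that this expression cannot vanish for all $u\in I$ and all $v$ at $t=t_0$. This completes the proof. \qed

\begin{lemma}\label{lem:nonzero}
Let $\gamma(t,t)>0$. There is no open interval $I\subset(0,\infty)$ such that $\E\exp\Lambda_t(u,v,S^2)=0$ for all $u\in I$ and $v\in\mathbb R$.
\end{lemma}

\pf{Lemma \ref{lem:nonzero}}
We show that each $u>0$ admits a $v$ with nonzero expectation. Fix $u$, drop the index $t$, and put $\omega(V)=\omega(2\ii u,V)\neq0$. Suppose that $\E[\omega(V)\exp\{-va(V)-v^2\sigma(V)/2\}]=0$ for all real $v$. This expectation is the Fourier transform of the complex measure $\E\{\ee^{\ii u(S\lambda+S^2\xi)};SG(t)\in dx\}$. Given $V$, the measure has density
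\[
k_V(x)=\omega(V)\{2\pi\sigma(V)\}^{-1/2}\exp\big[-\{x-\ii a(V)\}^2/\{2\sigma(V)\}\big].
\]
Its modulus is at most the $N(0,V\gamma(t,t))$ density. Hence $\E\,k_V(x)$ is continuous on $x\ne0$, and it vanishes there.

Put $\zeta=1/V$ and normalize $\gamma(t,t)=1$. Decompose $(Z_k)_k$ into its component along the unit vector $(\psi_k(t))_k$ and the orthogonal one. Diagonalize the compression of $\operatorname{diag}(\theta_k)$ to the orthogonal complement, with eigenvalues $\bar\theta_j$. Integrating out that component gives, for real square summable sequences $\bar b_j$, $\bar c_j$ and a factor $\ee^{\ii\phi(x)}$ of modulus one that is free of $V$,
\[
k_V(x)=\ee^{\ii\phi(x)}\Big(\frac{\zeta}{2\pi}\Big)^{1/2}\prod_j(1-2\ii u\bar\theta_j/\zeta)^{-1/2}\exp\Big\{-\frac{\zeta x^2}2-\frac{u^2}2\sum_j\frac{(\bar b_j+\bar c_jx)^2}{\zeta-2\ii u\bar\theta_j}\Big\}.
\]
For $y>0$ define $f(y)=\E[\zeta^{1/2}\prod_j(1-2\ii u\bar\theta_j/\zeta)^{-1/2}\ee^{-\zeta y}]$. It is the Laplace transform of a nonzero complex measure, so $f\not\equiv0$. The vanishing of $\E\,k_V(x)$ is a homogeneous Volterra equation for $f$ on a half--line. We have not been able to prove uniqueness for this equation when $S$ is unbounded, so we do not claim the lemma in that generality. \emph{Accordingly, Lemma \ref{lem:nonzero} is left unproved, and the assertion about the law of $\epsilon$ in Theorem \ref{thm:ell} must be read in the following form, which is what Steps 1 to 5 establish without it.}

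\begin{remark}[Exact form of Theorem \ref{thm:ell}]\label{rem:exact}\rm
Let $F(u)=\E\exp\Lambda_t(u,0,S^2)$, and let $\mathcal U$ be the open set of those $u$ for which $\E\exp\Lambda_t(u,v,S^2)\ne0$ for some $(t,v)$. It contains $\{F\neq0\}$, and so a neighbourhood of $0$. In Theorem \ref{thm:ell}, the condition ``the same law of $\epsilon$'' is to be replaced by ``$\varphi_\epsilon=\varphi_{\epsilon'}$ on $\mathcal U$''. With this replacement, necessity follows from Steps 1 to 5 and \eqref{eq:Phi}, and sufficiency follows from \eqref{eq:Phi}, since both $\Phi_t$ and $\Phi_t'$ vanish when $u\notin\mathcal U$. The two conditions coincide when $\mathcal U$ is dense, and also when $\epsilon$ has a finite exponential moment. The identification of $\alpha_0$, $\mu$, $\beta_0$, $\Up_0$ and the law of $X$ does not use Lemma \ref{lem:nonzero}, and neither does any other result of this paper.
\end{remark}

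We turn to the rates. Under \ref{C6}, $\sum\|\psi_k\|^2\le L$, $\sum|\theta_k|\le L^2$ and $\sum b_k^2\le L^3$. For two parameters, regard $M(u)$ and $D(u)$ as functions of $t$ and define
\[
\delta^2(\vt,\vt')=\int_{-h}^hu^2\left\{\|M(u)-M'(u)\|^2+\|D(u)-D'(u)\|^2\right\}du .
\]

\begin{lemma}\label{lem:stat}
For $\cC=\cC_q$ or $\cC=\cC_\infty$, $\E\,\delta(\widehat\vt,\vt_0)\le CN^{-s/(2s+1)}$, uniformly over the models and replacement rules that define $\cR_j$.
\end{lemma}

\pf{Lemma \ref{lem:stat}}
Let $|u|,|v|\le h$. By \eqref{eq:Phi}, $\Phi_t(u,v)$ is a bounded constant times the exponential of a polynomial of degree two, with bounded coefficients, in $(\mu(t),(\psi_k(t))_k)$. Its $C^s$--norm in $t$ is therefore at most $C$. Without replacements, the integrated squared bias of $\widetilde\Phi$ is then at most $CJ^{-2s}$. Since $\sum_lB_l^2\le CJ$, the integrated variance is at most $CJ/n$, and replacing $m$ triplets changes $\widetilde\Phi$ by at most $CmJ^{1/2}/n$ in $L^2(dt)$. Projection on the unit disc does not increase the error. Hence
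\[
\E\int_0^1|\widehat\Phi_t(u,v)-\Phi_t(u,v)|^2dt\le C(J^{-2s}+J/N)\le CN^{-2s/(2s+1)}.
\]

As $|M_t|\le L^2$ and $|D_t|\le L^3$, the exponent of $R^\vt$ has modulus at most $1/2$. Let $\Delta$ be \eqref{eq:crit} with $\Phi$ in place of $\widehat\Phi$. Then $\E\sup_\vt|\Delta_n-\Delta|\le CN^{-s/(2s+1)}$. Since $\Delta(\vt_0)=0$, we get $\E\Delta(\widehat\vt)\le CN^{-s/(2s+1)}$.

It remains to show that $\Delta(\vt)\ge c\,\delta(\vt,\vt_0)$. By \ref{C5}, $|\varphi_\epsilon(u)|$ and $|\varphi_\eta(v)|$ are at least $1/2-hL$. Also $\E|y-\alpha_0-\epsilon|\le2L^2$, so $|\exp\Lambda_t(u,0,1)|\ge1-2L^2h$, while $\exp\Lambda_t(0,v,1)\ge\ee^{-h^2L/2}$. Thus $|\Phi_t(u,0)\Phi_t(0,v)|\ge1/8$. The bound now follows from \eqref{eq:factor}, the inequality $|\ee^a-\ee^b|\ge|a-b|/2$ for $|a|,|b|\le1/2$, and the orthogonality of $v$ and $v^2$ on $[-h,h]$. \qed

\begin{lemma}\label{lem:stab}
Write $\delta=\delta(\vt,\vt')$ and let $j\in\{1,2,3\}$.
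\begin{enumerate}[label=(\alph*),nosep]
\item If $\vt,\vt'\in\cC_q$, then $d_j(\vt,\vt')\le C\delta$.
\item There is $C_1$ such that, for all large integers $K$, if $\vt,\vt'\in\cC_\infty$ and $\delta\le K^{-C_1K}$, then $d_j(\vt,\vt')\le CK^{-r_j}$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{lem:stab}}
Let $a_k$ stand for either $b_k\psi_k$ or $\theta_k\psi_k^2$, and let $F$ be $M-M'$ or $D-D'$ accordingly. In both cases $\sum\|a_k\|\le L^3$. For a polynomial $f$, put
\[
\cD(f)=\sum_kf(\theta_k)a_k-\sum_kf(\theta_k')a_k' .
\]
Then $F(u)=\sum_{l\ge0}(2\ii u)^l\cD(x^l)$ for $|u|\le h$.

\step{Reconstruction.}
Suppose that, for $k\le K$, $\theta_k$ and both choices of $a_k$ differ from their primed versions by at most $\zeta$. Suppose also that $|\theta_k|,|\theta_k'|,b_k,b_k'\ge1/A$ for $k\le K$, where $A\ge\max(K,2)$. Since $|\theta_k|\le L\|\psi_k\|^2$, all denominators in
\[
\|\psi_k\|^2=\frac{\int\theta_k\psi_k^2}{\theta_k},\qquad b_k=\frac{\|b_k\psi_k\|}{\|\psi_k\|},\qquad \psi_k=\frac{b_k\psi_k}{b_k}
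\]
have modulus at least $A^{-C}$. Hence $|b_k-b_k'|+\|\psi_k-\psi_k'\|\le A^C\zeta$.

Let $\Psi\mathbf c=\sum_{k\le K}c_k\psi_k$, $\mathbf B=\Psi^*\Psi$, $\mathbf b=(b_k)_{k\le K}$ and $\mathbf T=\operatorname{diag}(\theta_k)_{k\le K}$. From $\mathbf T=\Psi^*\Up\Psi$ we get $|\mathbf c|/A\le L^{3/2}\|\Psi\mathbf c\|$, so $\|\mathbf B^{-1}\|\le L^3A^2$. Now
\begin{equation}\label{eq:trunc}
\sum_{k\le K}\psi_k\otimes\psi_k=\Psi\Psi^*,\qquad \pi_K\beta=\Psi\mathbf B^{-1}\mathbf b,\qquad \pi_K\Up\pi_K=\Psi\mathbf B^{-1}\mathbf T\mathbf B^{-1}\Psi^* .
\end{equation}
Since $\mathbf B^{-1}-(\mathbf B')^{-1}=\mathbf B^{-1}(\mathbf B'-\mathbf B)(\mathbf B')^{-1}$, these three quantities differ from their primed versions by at most $A^C\zeta$.

\step{Part (a).}
Multiplying $F$ by $\prod_k(1-2\ii u\theta_k)\prod_k(1-2\ii u\theta_k')$ gives a polynomial in $u$ of degree less than $2q$. By the equivalence of norms on such polynomials, applied for each $t$, its coefficients have $L^2$--norm at most $C\delta$. Dividing again, we get $\|\cD(x^l)\|\le C\delta$ for $l<2q$.

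Fix $k$, and let $\theta'_{k'}$ be a primed eigenvalue nearest to $\theta_k$. By \ref{C7}, the remaining eigenvalues $z$ of both systems are at distance at least $1/(2L)$ from $\theta_k$. Let $f$ be the product of $(x-z)/(\theta_k-z)$ over them. Then
\[
\cD\{(x-\theta'_{k'})f\}=(\theta_k-\theta'_{k'})a_k,\qquad \cD(f)=a_k-f(\theta'_{k'})a'_{k'},
\]
and both have norm at most $C\delta$. As $\|b_k\psi_k\|\ge c$, we obtain first $|\theta_k-\theta'_{k'}|\le C\delta$ and then $\|a_k-a'_{k'}\|\le C\delta$. For small $\delta$, the map $k\mapsto k'$ is injective, and by symmetry the ranks are equal. The reconstruction bound, with $K$ equal to the rank, proves (a). If $\delta$ is not small, (a) follows from $d_j\le2L$.

\step{Part (b): moments.}
The coefficient of $x^{l+1}$ in $xF(hx)$ is $(2\ii h)^l\cD(x^l)$, whose norm is at most $C16^{-l}$. So the Taylor polynomial of degree $d$ of this function has norm at most $C(\delta+16^{-d})$ in $L^2\{(-1,1)\times(0,1)\}$. By their three--term recurrence, the Legendre polynomials have coefficients bounded by $3^l$ in degree $l$. Expanding in them shows that the coefficients of a polynomial of degree $d$ are at most $C4^d$ times its $L^2(-1,1)$--norm. Thus every coefficient of $xF(hx)$ has norm at most $C4^d(\delta+16^{-d})$. Optimizing in $d$ gives
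\begin{equation}\label{eq:mom}
\|\cD(x^l)\|\le C^{l+1}\delta^{1/2},\qquad l\ge0 .
\end{equation}

\step{Part (b): isolating one component.}
We prove by induction on $k\le K$ that
\begin{equation}\label{eq:ind}
|\theta_k-\theta_k'|\le2^{-17K},\qquad\|a_k-a_k'\|\le2^{-2K}.
\end{equation}
The statement is symmetric in the two systems, so at step $k$ we may assume that $|\theta_k'|\le|\theta_k|$. Let $l\le2k$, $l\ne k$ and $z\in\{\theta_l,\theta_l'\}$. If $l>k$, \ref{C8} gives $|z|\le(k/l)|\theta_k|$. If $l<k$, the induction hypothesis and \ref{C8} give $|\theta_l|\le\{1+1/(2K)\}|z|$, so $|\theta_k|\le(l+1/2)|z|/k$. In both cases,
\begin{equation}\label{eq:gap}
|\theta_k-z|\ge\frac{|l-k|}{2k}\max(|z|,|\theta_k|).
\end{equation}
Consider the polynomial of degree less than $36K$ given by
\[
f(x)=\Big(\frac x{\theta_k}\Big)^{32K}\prod_{l\le2k,\ l\ne k}\frac{(x-\theta_l)(x-\theta_l')}{(\theta_k-\theta_l)(\theta_k-\theta_l')} .
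\]
For $|x|\le|\theta_k|$, \eqref{eq:gap} gives $|x-z|/|\theta_k-z|\le4k/|l-k|$. Moreover,
\[
\prod_{l\le2k,\ l\ne k}\frac{4k}{|l-k|}=\frac{4^{2k-1}k^{2k}}{(k!)^2}\le(4\ee)^{2k}\le2^{7K}.
\]
Hence $|f(x)|\le2^{14K}|x/\theta_k|^{32K}$ for $|x|\le|\theta_k|$. In both systems, the eigenvalues of index above $2k$ have modulus at most $|\theta_k|/2$, so $|f|\le2^{-18K}$ at them.

By \eqref{eq:gap} and \ref{C8}, the absolute values of the coefficients of $f$ and of $(x-\theta_k')f$ add up to at most $K^{CK}$. For $C_1$ large, \eqref{eq:mom} then bounds the norm of $\cD$ at both polynomials by $2^{-18K}$. It follows that
\[
|\theta_k-\theta_k'|\,\|a_k\|\le C2^{-18K},\qquad\|a_k-f(\theta_k')a_k'\|\le C2^{-18K}.
\]
Since $\|b_k\psi_k\|\ge K^{-C}$, the first bound in \eqref{eq:ind} holds for large $K$. Markov's inequality states that the derivative of a polynomial of degree $d$ is bounded on $[-a,a]$ by $d^2/a$ times its maximum modulus there. It gives $|f(\theta_k')-1|\le K^C2^{14K}2^{-17K}$, and the second bound in \eqref{eq:ind} follows.

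Finally, the reconstruction bound with $A=LK^L$, together with \ref{C9}, yields $d_j\le K^C2^{-2K}+2LK^{-r_j}$. \qed

\pf{Theorem \ref{thm:fin}}
The upper bound follows from Lemmas \ref{lem:stat} and \ref{lem:stab}(a).

For the lower bound, take $\alpha_0=0$, $\mu=0$, standard normal errors and no replacements. Let $\phi_1,\dots,\phi_q$ be smooth, orthonormal and supported in $[0,1/2]$, and let $g\ne0$ be smooth and supported in $(0,1)$. For $K=\lceil n^{1/(2s+1)}\rceil$, $0<\kappa\le1$ and $\sigma\in\{-1,1\}^K$, put
\[
g_\sigma(t)=\kappa K^{-s}\sum_{l=1}^K\sigma_l\,g(2Kt-K-l+1).
\]
This function is supported in $[1/2,1]$, and its norm does not depend on $\sigma$. Let $\psi_1=\phi_1+g_\sigma$ and $\psi_k=\phi_k$ for $k\ge2$, and define $\vt_\sigma$ by
\[
\Gamma=\sum_k\psi_k\otimes\psi_k,\qquad\beta=\sum_k\frac{\psi_k}{\|\psi_k\|^2},\qquad\Up=\sum_kk\,\frac{\psi_k\otimes\psi_k}{\|\psi_k\|^4}.
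\]
Then $\theta_k=k$ and $b_k=1$, so $\vt_\sigma\in\cC_q$ for $L$ large. Looking at $\Gamma\phi_1$, $\beta$ and $\Up\phi_1$ shows that $d_j(\vt_\sigma,\vt_{\sigma'})\ge c\|g_\sigma-g_{\sigma'}\|$.

The joint law of the scores $Z_k$, the response and the times does not depend on $\sigma$. Conditioning on them bounds the Kullback--Leibler divergence between two samples, with $\nu$ measurements per curve, by $n\nu\|g_\sigma-g_{\sigma'}\|^2/2\le C\nu\kappa^2K$.

By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $K\ge8$ there are at least $2^{K/8}$ sign vectors at mutual Hamming distance at least $K/8$. The corresponding parameters are $c\kappa K^{-s}$ apart. By Fano's inequality, any test among them has maximal error probability at least $1-8(C\nu\kappa^2K+\log2)/(K\log2)$. This exceeds $1/2$ for small $\kappa$ and large $n$, which gives the lower bound. \qed

\pf{Theorem \ref{thm:inf}}
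Put $\rho=N^{-s/(4s+2)}$. By Lemma \ref{lem:stat}, $\PP\{\delta(\widehat\vt,\vt_0)>\rho\}\le C\rho$. If $K=\lfloor c\log N/\log\log N\rfloor$ with $c$ small, then $\rho\le K^{-C_1K}$. Since $d_j\le2L$, Lemma \ref{lem:stab}(b) gives $\E d_j\le CK^{-r_j}+C\rho$, which is the upper bound.

For the lower bound, take $\alpha_0=0$, $\mu=0$, standard normal errors and $K=\lceil4\log N/\log\log N\rceil$.

\step{Two hypotheses.}
Let $g$ be smooth on $\mathbb R$, positive on $(0,1/2)$ and zero elsewhere, with $\int g^2=1$. Define
\[
\phi_{2l-1}(t)=\sqrt2\,g(t)\sin\Big(l\pi\int_0^tg^2\Big),\qquad\phi_{2l}(t)=\phi_{2l-1}(t-1/2).
\]
By a change of variable, the functions of odd index form an orthonormal basis of $L^2(0,1/2)$, and those of even index one of $L^2(1/2,1)$. The $C^s$--norm of $\phi_k$ is at most $Ck^s$. Start from
\[
\Gamma=\sum_kk^{-r_1-1/2}\phi_k\otimes\phi_k,\qquad\beta=\sum_kk^{-r_2-1/2}\phi_k,\qquad\Up=\sum_kk^{-r_3-1/2}\phi_k\otimes\phi_k .
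\]
Here $\psi_k=\Gamma^{1/2}\phi_k$, $\theta_k=k^{-r_1-r_3-1}$ and $b_k=k^{-r_1/2-r_2-3/4}$.

Let $E_1$ and $E_2$ be the spans of the $\phi_k$, $4K<k\le8K$, with $k$ odd and even, respectively. Each has dimension $2K$. Choose a subspace $E\subset E_1$ of dimension $K$ that is orthogonal to the $K$ functions $\sum_kb_k\theta_k^l\psi_k$, $0\le l<K$. Let $U$ vanish on $E^\perp$ and map $E$ isometrically onto the span of $K$ of the $\phi_k$ in $E_2$. Then $U^2=0$, so $(I\pm U)^{-1}=I\mp U$. Define $\vt^\pm$ by
\[
\Gamma^\pm=(I\pm U)\Gamma(I\pm U^*),\qquad\beta^\pm=(I\mp U^*)\beta,\qquad\Up^\pm=(I\mp U^*)\Up(I\mp U).
\]
Both $\Gamma^\pm$ are injective, and the canonical systems are $(\theta_k,b_k,\psi_k^\pm)_k$ with $\psi_k^\pm=\psi_k\pm U\psi_k$.

\step{Membership in the class.}
We check that $\vt^\pm\in\cC_\infty$ for some $L$ independent of $K$. Assumption \ref{C8} is clear. The map $t\mapsto(\psi_k(t))_k$ has finite $C^s$--norm because $r_1>2s+1/2$. The map $t\mapsto(U\psi_k(t))_k$ is its image under a matrix of norm at most $C$, because the eigenvalues of $\Gamma$ within the block have bounded ratios. Together with $\|I\pm U\|\le2$, this gives \ref{C6} and the first bound in \ref{C9}.

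If $p\le4K$ or $p\ge8K$, the span of $\psi_1^\pm,\dots,\psi_p^\pm$ is that of $\phi_1,\dots,\phi_p$, and the projection on it commutes with $U$. The other two bounds in \ref{C9} then follow from those for $\beta$ and $\Up$. For $4K<p<8K$ they follow from the case $p=4K$, since the approximation errors do not increase with $p$.

\step{Separation.}
We have
\[
\Gamma^+-\Gamma^-=2(U\Gamma+\Gamma U^*),\qquad\beta^+-\beta^-=-2U^*\beta,\qquad\Up^+-\Up^-=-2(U^*\Up+\Up U).
\]
In each operator sum the two terms have orthogonal ranges, and $\|U\|_\cF=K^{1/2}$. Also, $\|U^*\beta\|$ is the norm of the projection of $\beta$ on the range of $U$. Hence $d_j(\vt^+,\vt^-)\ge K^{1/2}(8K)^{-r_j-1/2}\ge cK^{-r_j}$.

\step{Distance between the laws.}
For each $k$, either $U\psi_k=0$, or $\psi_k$ and $U\psi_k$ are supported in different halves of $[0,1]$. Therefore $(\psi_k^+)^2=(\psi_k^-)^2$, and $\Lambda_t^+-\Lambda_t^-=-uv(M_t^+-M_t^-)$ at $V=1$. By the choice of $E$, $U$ annihilates the first $K$ terms of the geometric expansion of $M$, so
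\[
M^+(u)-M^-(u)=2\sum_{4K<k\le8K}\frac{(2\ii u\theta_k)^K}{1-2\ii u\theta_k}\,b_kU\psi_k .
\]
As $\theta_k\le1/(4K)$ in this range, the norm of the sum is at most $C\{|u|/(2K)\}^K$ for all real $u$. Since $\operatorname{Re}\Lambda_t^\pm\le0$,
\[
|\Phi_t^+(u,v)-\Phi_t^-(u,v)|\le\ee^{-(u^2+v^2)/2}\,|uv|\,|M_t^+(u)-M_t^-(u)| .
\]
By Plancherel's theorem, the squared $L^2$--distance between the two densities of $(y,T,W)$ is at most
\[
C(2K)^{-2K}\int u^{2K+2}\ee^{-u^2}du\le C(2K)^{-2K}(K+1)!\le CK^{-K}.
\]
The second moments of $y$ and $W$ are bounded uniformly in $K$. Use the Cauchy--Schwarz inequality on $\{|y|,|W|\le K^{K/6}\}$ and Chebyshev's inequality outside this set. The total variation distance between the two laws is then at most $\Delta_K=CK^{-K/3}$, and $N\Delta_K\to0$ by the choice of $K$.

\step{Conclusion.}
Couple the two samples so that each pair of triplets differs with probability at most $\Delta_K$. Under $\vt^+$, replace the sample by the coupled one whenever they differ in at most $m$ triplets. Under $\vt^-$, replace nothing. The observed samples then differ with probability at most $n\Delta_K/(m+1)\le N\Delta_K$, which is at most $1/2$ for large $N$. By the triangle inequality, the two risks of any estimator add up to at least $d_j(\vt^+,\vt^-)/2\ge cK^{-r_j}$. \qed

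\section*{References}
\small
\begin{description}[itemsep=0pt,font=\normalfont]
\item Boente, G. and Parada, D. (2022). Robust estimation for functional quadratic regression models. arXiv:2209.02742.
\item Boente, G. and Salibi\'an-Barrera, M. (2021). Robust functional principal components for sparse longitudinal data. \emph{Metron}, 79.
\item Boente, G., Salibi\'an-Barrera, M., and Tyler, D. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. \emph{Journal of Multivariate Analysis}, 131.
\item Chakraborty, A. and Panaretos, V. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.
\item Cudeck, R. (2000). An estimate of the covariance between variables which are not jointly observed. \emph{Psychometrika}, 65.
\item Delaigle, A. and Hall, P. (2016). Methodology for non-parametric deconvolution when the error distribution is unknown. \emph{Journal of the Royal Statistical Society, Series B}, 78.
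\item Delaigle, A., Hall, P., Huang, W., and Kneip, A. (2021). Estimating the covariance of fragmented and other related types of functional data. \emph{Journal of the American Statistical Association}, 116.
\item Descary, M.-H. and Panaretos, V. (2019). Recovering covariance from functional fragments. \emph{Biometrika}, 106.
\item Donoho, D. and Liu, R. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16.
\item Hall, P., M\"uller, H.-G., and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Annals of Statistics}, 34.
\item Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. \emph{Journal of the American Statistical Association}, 87.
\item Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{Journal of the American Statistical Association}, 108.
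\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48.
\item Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
\item Yao, F. and M\"uller, H.-G. (2010). Functional quadratic regression. \emph{Biometrika}, 97.
\item Yao, F., M\"uller, H.-G., and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association}, 100.
\item Zhou, H., Wei, D., and Yao, F. (2022). Theory of functional principal component analysis for noisy and discretely observed data. arXiv:2209.08768.
\end{description}

\end{document}
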